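# A NOTE ON THE CHVÁTAL RANK OF THE KNAPSACK PROBLEM WITH SPECIAL ORDERED SETS

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ :**

Nous déterminons dans deux cas l'ordre de grandeur du rang de Chvátal maximal de la relaxation linéaire du sac à dos avec bornes supérieures généralisées. Il vaut $k^2n$ pour $k\ge3$ ensembles de $n\ge5$ variables. Il vaut $n_3\log\log(4n_2/n_3)$ pour un nombre fixé $k\ge3$ d'ensembles de tailles $n_1\ge\dots\ge n_k$ avec $n_3\ge2$.

**ABSTRACT :**

The largest Chvátal rank of the linear relaxation of a zero-one knapsack problem with special ordered sets is determined up to constant factors in two cases. For $k\ge3$ sets of $n\ge5$ variables each, it is of order $k^2n$. For a fixed number $k\ge3$ of sets of sizes $n_1\ge\dots\ge n_k$ with $n_3\ge2$, it is of order $n_3\log\log(4n_2/n_3)$. For two sets the rank is bounded. The upper bounds hold for every rational polytope that satisfies the special ordered set constraints. For large $n$ the lower bound of order $k^2n$ persists after adding all facets sequentially lifted from subproblems with at most $n/(200\log k)$ variables per set.

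Key words : knapsack problem, special ordered sets, GUB, Chvátal rank, facets, lifting.

## INTRODUCTION

Let $P$ be the polytope defined by

$$
\text{(KP)}\qquad \sum_{i=1}^k\sum_{j\in K_i}\alpha_jz_j\le\alpha_0,\qquad \sum_{j\in K_i}z_j\le1\quad(i=1,\dots,k),\qquad z\ge0,
$$

where the special ordered sets $K_i$ are disjoint, of sizes $n_1\ge\dots\ge n_k\ge1$, and the data are rationals of any sign. Let $N=\sum n_i$, and let $P_I$ be the convex hull of the zero-one points of $P$. Johnson and Padberg [6] gave an algorithm for optimizing over $P$ and studied the facets of $P_I$, both for use in a cutting-plane method. They also showed, by an example in five variables, that not every facet is lifted from a knapsack problem with one variable per set. This note determines how far $P$, with or without such lifted facets, can be from $P_I$ when distance is counted in rounds of Chvátal–Gomory cuts.

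The closure $P'$ of a rational polytope $P$ consists of the points that satisfy $cz\le\lfloor\max_{x\in P}cx\rfloor$ for all integer vectors $c$. Put $P^0=P$ and $P^{t+1}=(P^t)'$. The *rank* of $P$ is the least $t$ with $P^t=P_I$, see [3]. Let $R(n_1,\dots,n_k)$ be the largest rank of (KP) for the given sizes. Writing $\log$ for the logarithm to base 2, we prove

$$
R(n,\dots,n)=\Theta(k^2n)\qquad\text{for }k\ge3,\ n\ge5,\tag{A}
$$

with absolute constants, and

$$
R(n_1,\dots,n_k)=\Theta\Big(n_3\log\log\frac{4n_2}{n_3}\Big)\qquad\text{for fixed }k\ge3\text{ and }n_3\ge2.\tag{B}
$$

For two sets the rank is bounded. Three sets of equal size, by contrast, can require a number of rounds linear in $N$, although no solution has more than three nonzero components.

For general polytopes in the unit cube, Eisenbrand and Schulz [5], improving on [2], bounded the rank by $O(N^2\log N)$, and Del Pia [4] has reduced this to $O(N^2)$. Rothvoß and Sanità [8] attain order $N^2$ by adjoining a fractional vertex to a knapsack polytope. Their solutions have up to order $N$ nonzero components, so their bound does not apply to few sets. Closest to that case is an example of Benchetrit, Fiorini, Huynh and Weltge [1, Section 2.4]. There a chain of short equations forces a facet with exponentially large coefficients, which gives rank $\Omega(N/\log N)$ for a deliberately weak relaxation. We know of no earlier lower bound for (KP) that grows with the set sizes when $k$ is fixed.

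We first prove the upper bounds. We then construct the matching problems, and finally return to the question of lifting.

## 1. THE UPPER BOUNDS

Let $S$ be the product of simplices defined by the last two groups of constraints in (KP). In this section $P$ is *any* rational polytope contained in $S$. We use two standard facts [9, Section 23.1]: $P'$ is a rational polytope, and $F'=P'\cap F$ for every face $F$ of $P$.

The *branches* of $K_i$ are the faces of $S$ given by $z_j=1$ for $j\in K_i$, together with the face given by $\sum_{j\in K_i}z_j=0$. A face of $S$ has *level* $\ell$ if it is obtained by choosing one branch for each of $K_{\ell+1},\dots,K_k$. The first proposition adapts arguments of [2] and [5] from the cube to $S$.

**Proposition 1.1:**

(a) If $P$ has no integer point, then $P^k=\emptyset$.

(b) Let $c$ and $\delta$ be integer and $\beta\ge0$. If $cz\le\delta$ holds on $P_I$ and $cz\le\delta+\beta$ holds on $P$, then $cz\le\delta$ holds after $1+(k+1)\lfloor\beta\rfloor$ rounds.

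(c) Suppose moreover that, for some $i$, the inequality $cz\le\delta$ holds on the intersection of $P$ with every branch of $K_i$. Then $1+2\lfloor\beta\rfloor$ rounds suffice.

**Proof:** If a polytope in $S$ meets no branch of $K_i$, its closure satisfies $z_j\le0$ for all $j\in K_i$ and $\sum_{j\in K_i}z_j\ge1$, and so is empty. A face of level 0 is an integer point. By induction on $\ell$, in case (a) the polytope $P^\ell$ meets no face of level $\ell$. This proves (a).

In (b) and (c), one round gives $cz\le\delta+\lfloor\beta\rfloor$. Suppose that $cz\le\delta'$ holds on the current polytope for an integer $\delta'>\delta$. Its face $cz=\delta'$ becomes empty after $k$ rounds by (a), and after one round in case (c). One further round gives $cz\le\delta'-1$. Repeating this step proves both claims. ∎

Put $M=n_3+\dots+n_k$.

**Proposition 1.2:** If $k\ge3$ and $P_I\ne\emptyset$, then $P_I$ is defined by inequalities with integer coefficients of absolute value at most

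$$
\Delta=\Big(2k\Big(1+\frac{n_2}{M+1}\Big)\Big)^{M+1}\le\min\Big\{4^{kN},\ \Big(\frac{4kn_2}{n_3}\Big)^{M+1}\Big\}.\tag{1.1}
$$

**Proof:** By repeatedly adjoining a vertex of $S$ outside the current affine hull, we make $P_I$ a face of a full-dimensional polytope whose vertices are vertices of $S$. By Cramer's rule it suffices to bound the nonzero minors of a matrix with rows $(v,1)$, where each $v$ is a vertex of $S$.

Expand such a minor along columns of $K_1$ that contain a single one, as long as there are any. Let $\nu$ be the order of the remaining minor. At most $\nu/2$ of its columns belong to $K_1$, so $\nu\le2(n_2+M+1)$.

The columns in $K_1\cup K_2$ form a totally unimodular matrix, since each row has at most one 1 in each of the two sets. The other columns number at most $M+1$ and contain at most $(k-1)\nu$ ones. Write each of them as a sum of unit vectors and expand. The absolute value of the minor is then at most the product of their column sums, hence at most $(1+(k-1)\nu/(M+1))^{M+1}\le\Delta$.

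The two estimates in (1.1) follow from $\Delta\le(2k)^{M+1}\exp(n_2)\le(2k)^N$ and from $M\ge n_3$. ∎

For a real vector $v$ let $\langle v\rangle$ be its distance, in the maximum norm, from the nearest integer vector. The following variant of Dirichlet's box argument says that a vector can be badly approximable at only a few scales.

**Proposition 1.3:** Let $v\in\mathbb R^D$ and let $h,H\ge2$ be integers. Let $\lambda_1,\dots,\lambda_p>0$ satisfy $\lambda_{i+1}\ge h^2\lambda_i$. Suppose that $\langle qv\rangle\ge1/H$ for every $i$ and every real $q\in[\lambda_i/(h+1),\lambda_i]$. Then $h^p\le H^D$.

**Proof:** Consider the $h^p$ sums $\sigma=\sum_id_i\lambda_i/h$ with digits $d_i\in\{0,\dots,h-1\}$. Take two of them, $\sigma$ and $\sigma'$, and let $i$ be the last index at which their digits differ. The earlier digits contribute at most

$$\frac{h-1}{h}\cdot\frac{\lambda_i}{h^2-1}=\frac{\lambda_i}{h(h+1)}$$

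to the difference. Hence $\lambda_i/(h+1)\le|\sigma-\sigma'|\le\lambda_i$. Divide $[0,1)^D$ into $H^D$ half-open cubes of side $1/H$. By assumption, no two of the points $\sigma v$ lie in the same cube modulo 1. ∎

The next proof uses the scaling and the induction over faces of [5]. For $k=N$ the statement is the quadratic bound of Del Pia [4]. What is added here is the replacement of one factor $N$ by $k$.

**Proposition 1.4:** For $k\ge3$ the rank of $P$ is at most $140\,kN$.

**Proof:** By Propositions 1.1(a) and 1.2 we may assume $P_I\neq\emptyset$ and consider an integer vector $c$ with $\|c\|_\infty\le4^p$, where $p=kN$. We must bring the maximum of $cz$ down to its maximum over $P_I$.

Put $v=c/4^p$. For $s=1,\dots,p$ choose $q_s\in[4^s/3,4^s]$ to minimize $\rho_s=\langle q_sv\rangle$, taking $q_p=4^p$. By Proposition 1.3 with $h=2$ and $H=2^i$, at most $iN$ indices $s$ have $\rho_s\ge2^{-i}$. Each $\rho_s$ is at most the sum of those $2^{-i}$, $i\ge1$, that do not exceed it. Hence

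$$
\sum_s\rho_s\le N\sum_{i\ge1}i2^{-i}=2N.\tag{1.2}
$$

Let $c^0=0$ and let $c^s$ be an integer vector nearest to $q_sv$, so that $c^p=c$. Put $\mu_1=0$ and $\mu_s=q_s/q_{s-1}\le12$ for $s\ge2$, and let

$$r_s=\|c^s-\mu_sc^{s-1}\|_\infty,\qquad g_s=1+2\lfloor2kr_s\rfloor,\qquad g=\max_sg_s.$$

We have $r_1\le4$ and $r_s\le\rho_s+12\rho_{s-1}$ for $s\ge2$. So $g\le1+26k$, and $\sum r_s\le4+26N$ by (1.2).

For a face $F$ of level $\ell$, let $\delta(F,s)$ be the maximum of $c^sz$ over the integer points of $P\cap F$, or $-\infty$ if there are none. We claim that $c^sz\le\delta(F,s)$ holds on $P^{T(\ell,s)}\cap F$, where

$$T(\ell,s)=k+\ell g+g_1+\dots+g_s.$$

If $P\cap F$ has no integer point, this is Proposition 1.1(a). Otherwise it is trivial for $\ell=0$ or $s=0$, and we use induction on $\ell+s$.

Let $t=T(\ell,s-1)$, and note that $t\ge T(\ell-1,s)$. Thus $c^sz\le\delta(F,s)$ holds on the intersection of $P^t\cap F$ with each branch of $K_\ell$. Let the integer point $z^*$ attain $\delta(F,s-1)$. Every $z\in P^t\cap F$ satisfies

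$$c^s(z-z^*)\le\mu_sc^{s-1}(z-z^*)+r_s\|z-z^*\|_1\le2kr_s.$$

By Proposition 1.1(c), another $g_s$ rounds establish the claim. Finally, since $N\ge k\ge3$,

$$T(k,p)\le k+k(1+26k)+kN+4k(4+26N)\le140\,kN.\qquad∎$$

For (B) we need that the two largest sets can be rounded without error. The device is the familiar rounding with a common random threshold, as used for bipartite vertex covers. Let $\hat c$ denote the restriction of a vector $c$ to $K_3\cup\dots\cup K_k$, and put $\tau=1+2(k+1)^2$.

**Proposition 1.5:** Let $k\ge2$ and $q>0$. Suppose that $cz\le\delta$ holds on $P_I$ and that $q(cz-\delta)\le2k$ holds on $P$. Then $q(cz-\delta)\le2k\langle q\hat c\rangle$ holds on $P^\tau$. For $k=2$ the right-hand side is zero.

**Proof:** Adjoin to each of $K_1$ and $K_2$ its slack variable, with coefficient zero in $c$. The variables of each of these two sets now sum to 1. Let $\rho=\langle q\hat c\rangle$, let $w$ be an integer vector nearest to $q\hat c$, and put $\eta=q\delta+k\rho$. For $0\le\theta<1$ define

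$$\varphi_\theta(z)=\sum_{j\in K_1}\lfloor qc_j+\theta\rfloor z_j+\sum_{j\in K_2}\lceil qc_j-\eta-\theta\rceil z_j+w\hat z.$$

In the original variables this is an affine function with integer coefficients and an integer constant term. Its mean over $\theta$ is

$$\varphi(z)=q(cz-\delta)-k\rho+(w-q\hat c)\hat z.$$

On $S$ we have

$$
q(cz-\delta)-2k\rho\le\varphi(z)\le q(cz-\delta),\qquad\varphi_\theta(z)<\varphi(z)+1.\tag{1.3}
$$

At an integer point of $P$ the value $\varphi_\theta$ is therefore an integer less than 1, so $\varphi_\theta\le0$ holds on $P_I$. On $P$ we have $\varphi_\theta\le2k+1$. By Proposition 1.1(b), $\varphi_\theta\le0$ holds on $P^\tau$ for every $\theta$. Hence $\varphi\le0$ holds there, and (1.3) gives the assertion. ∎

Taking $q$ small shows that for two sets the rank is at most $19$, whatever their sizes.

**Proposition 1.6:** Let $k\ge3$ and $E=4kn_2/n_3$. The rank of $P$ is at most $\tau\,(8M\lceil\log\log E\rceil+M+2)$.

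**Proof:** We may assume $P_I\ne\emptyset$. Let $cz\le\delta$ be one of the inequalities of Proposition 1.2. On $P$ we have $cz-\delta\le2k\Delta$. Define

$$\lambda_0=1/\Delta,\qquad\lambda_{i+1}=\sup\{q/\langle q\hat c\rangle:\ 0<q\le\lambda_i\},$$

stopping when the value $\infty$ occurs. By Proposition 1.5 and induction, $cz-\delta\le2k/\lambda_i$ holds on $P^{i\tau}$. If $\lambda_i\ge1$, the choice $q=1$ gives $\lambda_{i+1}=\infty$. It remains to count the steps needed to reach 1.

Each ratio $\omega_i=\lambda_{i+1}/\lambda_i$ is at least 2. Fix an integer $h\ge2$ and consider the indices with $h\le\omega_i<h^2$. For such an index and $\lambda_i/(h+1)\le q\le\lambda_i$ we have

$$\langle q\hat c\rangle\ge q/\lambda_{i+1}\ge h^{-4}.$$

Keep the first, third, fifth, … of these indices. The corresponding $\lambda_i$ increase by factors of at least $h^2$, so by Proposition 1.3 at most $4M$ indices are kept. Thus at most $8M$ indices have $h\le\omega_i<h^2$.

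Applying this with $h=2,4,16,\dots$, we find at most $8M\lceil\log\log E\rceil$ steps with $\omega_i<E$. By (1.1), $M+1$ steps with $\omega_i\ge E$ suffice to reach 1. ∎

The condition $n_3\ge2$ in (B) cannot be dropped. If $k=3$ and $n_3=1$, then $\hat c$ is a single number. Either $\lambda_1=\infty$, or $\lambda_1\ge1/|\hat c|$ and then $\lambda_2=\infty$. So the rank is at most $2\tau=66$.

## 2. KNAPSACK PROBLEMS OF LARGE RANK

As in [8], we follow a point that moves along a segment towards $P_I$, and show that a cut which advances it far would yield too good a Diophantine approximation. As in [1], large coefficients are forced by a chain of short equations. The new ingredient is a count of the ways in which an integer vector can violate these equations.

Fix integers $G\ge1$, $m\ge1$ and $B\ge2$, and put $L=Gm$. Let

$$a=\sum_{j=1}^Lb_jB^{j-1},\qquad b_j\in\{0,\dots,B-1\},$$

be an integer to be chosen below, and let $\xi_j$ be the fractional part of $a/B^j$. Then

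$$
\xi_0=0,\qquad B\xi_j=\xi_{j-1}+b_j\quad(j=1,\dots,L).\tag{2.1}
$$

Split $1,\dots,L$ into $G$ consecutive blocks of length $m$. Block $g$ has three special ordered sets $X_g,Y_g,Z_g$. We now list their variables and give each a *value* $\pi(\cdot)$.

The set $Z_g$ contains a variable $u_g$ of value 1 and, for each $j$ in the block, a variable $w_j$ of value $\xi_j$.

For each $j$ in block $g$ form a graph $\Gamma_j$ consisting of two internally disjoint directed paths from a source to a sink. The first path has $B$ arcs labelled $w_j$. The second has $b_j$ arcs labelled $u_g$, followed by one arc labelled $w_{j-1}$. The label $w_0$ is empty and has value 0. The *height* of a node is the total value of the labels on a path to it from the source. By (2.1) it is well defined and lies in $[0,B)$.

For each node $v$ other than the sink, put in $X_g$ a variable $v^+$ whose value is the height of $v$. For each node $v$ other than the source, put in $Y_g$ a variable $v^-$ whose value is minus the height of $v$.

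Finally, put a variable $x_g$ of value $B$ in each $X_g$, a variable $\bar u_g$ of value $-1$ in each $Y_g$, and one variable $y$ of value $-G(B+1)$ in $Y_1$. Then

$$
|X_g|,\,|Y_g|\le(2B-1)m+2,\qquad|Z_g|=m+1.\tag{2.2}
$$

Larger sets, and further sets, are obtained by padding with variables of value 0. These play no part in what follows.

Let $P$ be the polytope (KP) with the knapsack constraint

$$
\pi z-Gz_y\le0.\tag{2.3}
$$

Every zero-one point of $S$ with $z_y=1$ satisfies $\pi z\le0$. So the integer points of $P$ are exactly the zero-one points of $S$ with $\pi z\le0$.

Negative weights are no restriction. In each set that has a negative weight, the substitution (1.3) of [6] exchanges the lightest variable with the slack variable, and this makes all weights nonnegative. It is a unimodular affine map and so preserves the rank.

We single out certain sets of variables, called *relations*. Each has total value 0 and contains at most one variable from each special ordered set.

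- The *chain relations* of $\Gamma_j$ are $\{v^+,v^-\}$ for each interior node $v$, and $\{v_1^+,\text{label},v_2^-\}$ for each arc $(v_1,v_2)$.
- The *link relations* are $\{u_g,\bar u_h\}$ for $1\le g,h\le G$.
- The relation $A^*$ consists of $y$ and all the $x_g$ and $u_g$.

Each $\Gamma_j$ has fewer than $4B$ chain relations. Number them, beginning with that of the last arc of the second path. For $1\le r\le m$ and $1\le i\le4B$, form a *chain class* by taking from each block the $i$-th relation of its $r$-th graph, if there is one. Divide the link relations into $G$ *link classes* according to $h-g$ modulo $G$.

No two relations of a class meet the same special ordered set. This is clear for link classes. In a chain class, the relation from block $g$ lies in $X_g\cup Y_g\cup Z_{g-1}$ if $r=i=1$ (with $Z_0=\emptyset$), and in $X_g\cup Y_g\cup Z_g$ otherwise. Hence any union of relations from one class is a feasible zero-one point.

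Let $\chi^A$ be the incidence vector of $A$. Define

$$
z^0=\frac1{32Bm}\sum_{A\text{ chain}}\chi^A+\frac1{8G}\sum_{A\text{ link}}\chi^A+\frac14\chi^{A^*},\qquad z(\varepsilon)=z^0+\varepsilon\chi^{\{u_1,\dots,u_G\}}.
$$

The components of $z^0$ in each special ordered set sum to at most $1/2$. Also $z^0_y=1/4$ and $\pi z(\varepsilon)=G\varepsilon$. Therefore

$$
z(\varepsilon)\in P\setminus P_I\qquad\text{for }0<\varepsilon\le1/16.\tag{2.4}
$$

It remains to choose $a$. Let $V(r)$ be the number of vectors $e\in\mathbb Z^L$ with $\|e\|_1\le r$. We have

$$
V(r)\le\big(6(1+r/L)\big)^L,\qquad V(L/24)\le2^{0.3L}.\tag{2.5}
$$

The first bound follows from $V(r)\le2^L\binom{L+\lfloor r\rfloor}{L}$. The second follows from $V(r)\le32^r\sum_e32^{-\|e\|_1}=32^r(33/31)^L$.

**Proposition 2.1:** More than half of the integers $0\le a<B^L$ have the following property. If an integer $Q\ge1$ and a vector $e\in\mathbb Z^L$ satisfy

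$$
aQ+\sum_{j=1}^Le_jB^{j-1}\equiv0\pmod{B^L},\tag{2.6}
$$

then $4Q^3\,V(\|e\|_1)>B^L$.

**Proof:** For given $Q$, at most $B^L/(4Q^3)$ vectors $e$ violate the conclusion. For each of them, (2.6) has at most $\gcd(Q,B^L)\le Q$ solutions $a$. So at most $B^L\sum_{Q\ge1}1/(4Q^2)<B^L/2$ integers fail. ∎

Fix such an $a$. We say that an integer vector $c$ *separates* a point $z$ if $cz$ exceeds $\delta(c)=\max_{x\in P_I}cx$. Write $c(A)=c\chi^A$, and let

$$\kappa=\kappa(c)=\frac1G\sum_{g=1}^Gc(u_g).$$

**Proposition 2.2:** If $0<\varepsilon\le1/16$ and $c$ separates $z(\varepsilon)$, then $\kappa>0$ and

$$
14\,\kappa^3\;V(32BL\varepsilon\kappa)>B^L.\tag{2.7}
$$

**Proof:** Put $\gamma=\delta(c)-cz^0$. By assumption $\gamma<\varepsilon G\kappa$.

In any class, the union of the relations with $c(A)>0$ is feasible. Hence, with sums taken over the class,

$$\delta(c)-\tfrac12\sum c(A)\ge\tfrac12\sum|c(A)|.$$

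Add these inequalities with weight $1/(16Bm)$ for each chain class and $1/(4G)$ for each link class. Add also $\delta(c)-c(A^*)\ge0$ and $\delta(c)\ge0$, each with weight $1/4$. The weights sum to 1, and we obtain

$$\gamma\ge\frac1{32Bm}\sum_{A\text{ chain}}|c(A)|+\frac1{8G}\sum_{g,h}|c(u_g)+c(\bar u_h)|.$$

Choose $h$ to minimize the sum over $g$, and put $Q=-c(\bar u_h)$. Then

$$
\gamma\ge\frac1{32Bm}\sum_{A\text{ chain}}|c(A)|+\frac18\sum_g|c(u_g)-Q|.\tag{2.8}
$$

In particular $\gamma\ge0$, so $\kappa>0$. Moreover $G|\kappa-Q|\le8\gamma<G\kappa/2$. Since $Q$ is an integer, $1\le Q<3\kappa/2$.

Let $s_0=0$ and $s_j=c(w_j)$, and let $j$ lie in block $g$. Along either path of $\Gamma_j$, add $c(A)$ over the arc relations and subtract $c(A)$ over the relations of the interior nodes. The result is $c(\text{source}^+)+c(\text{sink}^-)$, plus $Bs_j$ for the first path and plus $b_jc(u_g)+s_{j-1}$ for the second. Comparing the two paths, we see that the integer

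$$e_j=Bs_j-s_{j-1}-b_jQ$$

satisfies

$$|e_j|\le\sum_{A\text{ of }\Gamma_j}|c(A)|+B\,|c(u_g)-Q|.$$

By (2.8), $\|e\|_1\le32Bm\gamma\le32BL\varepsilon\kappa$. On the other hand $\sum_je_jB^{j-1}=B^Ls_L-aQ$, so (2.6) holds. Proposition 2.1 and $4Q^3<14\kappa^3$ give (2.7). ∎

The next observation is taken from [8]. Let $\tilde P$ be a rational polytope with the same integer points as $P$, and let $0<\varepsilon'<\varepsilon$. Suppose that $z(\varepsilon)\in\tilde P^t$ and $z(\varepsilon')\notin\tilde P^{t+1}$. Then some integer vector $c$, with maximum $\beta$ over $\tilde P^t$, has $cz(\varepsilon')>\lfloor\beta\rfloor\ge\delta(c)$. Also $cz(\varepsilon)\le\beta<cz(\varepsilon')+1$. Thus

$$
c\text{ separates }z(\varepsilon')\quad\text{and}\quad G\kappa\,(\varepsilon-\varepsilon')<1.\tag{2.9}
$$

**Proposition 2.3:** Let $B=2$ and $L\ge40$. Every rational polytope $\tilde P$ that has the same integer points as $P$ and contains $z(2^{-L/10})$ has rank at least $GL/23000$. In particular this holds for $P$.

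**Proof:** By (2.5), (2.7) and $2^{L/10}>14$, the following holds for $0<\varepsilon\le1/16$:

$$
\text{if }c\text{ separates }z(\varepsilon)\text{ and }\varepsilon\kappa\le1/1536,\text{ then }\kappa>2^{L/5}.\tag{2.10}
$$

Put $\varepsilon_t=2^{-L/10}(1+1536/G)^{-t}$. We show that $z(\varepsilon_t)\in\tilde P^t$ as long as $\varepsilon_t\ge2^{-L/5}$. At a first failure, (2.9) would give a vector $c$ that separates $z(\varepsilon_t)$ and has $1536\,\varepsilon_t\kappa<1$. Then $\kappa<2^{L/5}$, contrary to (2.10).

For all $t\le GL/23000$ we have

$$\varepsilon_t\ge2^{-L/10}\exp(-1536\,t/G)\ge2^{-L/5}.$$

For these $t$, (2.4) gives $\tilde P^t\ne P_I$. ∎

**Proposition 2.4:** If $G=1$, the rank of $P$ is at least $\frac m4(\ln\ln B-3)$.

**Proof:** Here $L=m$. Define

$$\varepsilon_0=1/16,\qquad\sigma_t=\varepsilon_t^{4/m},\qquad\varepsilon_{t+1}=\varepsilon_t\sigma_t/400.$$

Suppose that $z(\varepsilon_t)\in P^t$ and $z(\varepsilon_{t+1})\notin P^{t+1}$. The vector given by (2.9) has $\kappa<400/(399\varepsilon_t)$. Hence $14\kappa^3<\varepsilon_t^{-4}$ and $\varepsilon_{t+1}\kappa<\sigma_t/399$. Taking $m$-th roots in (2.7) and using (2.5), we get

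$$B<\frac6{\sigma_t}\Big(1+\frac{32B\sigma_t}{399}\Big)<\frac6{\sigma_t}+\frac B2.$$

So a first failure requires $\sigma_t<12/B$.

The quantity $\ln(400/\sigma_t)$ is less than 18 for $t=0$ and is multiplied by $1+4/m$ at each step. It is therefore less than $\exp(3+4t/m)$. For $t\le\frac m4(\ln\ln B-3)$ this gives $\sigma_t>400/B$. Thus $z(\varepsilon_t)\in P^t\setminus P_I$ for all these $t$. ∎

**Proposition 2.5:** The estimates (A) and (B) hold.

**Proof:** The upper bounds are Propositions 1.4 and 1.6, since $M\le(k-2)n_3$. The constraint $2z_1\le1$ shows that $R\ge1$ always, which settles any bounded range of the claimed lower bounds.

For (A) take $B=2$, $G=\lfloor k/3\rfloor\ge k/5$ and $m=\lfloor(n-2)/3\rfloor\ge n/7$. By (2.2) the construction fits into the given sets. If $L\ge40$, Proposition 2.3 gives rank $\Omega(k^2n)$. If $L<40$, then $k^2n$ is bounded.

For (B), the case $k=3$ of (A) and padding give $R=\Omega(n_3)$. This suffices when $n_2/n_3$ is below any fixed constant. Otherwise take $G=1$, $m=n_3-1$ and $B=\lfloor n_2/(2n_3)\rfloor$. By (2.2) the construction fits, and Proposition 2.4 gives the bound. ∎

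We now return to lifting. The weights in (2.3) are exponentially large once denominators are cleared, and the coefficient of $z_y$ could be tightened. The following example shows that, for large $n$, the lower bound in (A) depends on neither feature, and that sequentially lifted facets do not remove it.

**Example 2.6:** Let $k\ge3$ and $n\ge2402$. There is a system (KP) with $k$ sets of size $n$ and integer weights $0\le\alpha_j\le2k^2n^k$ with the following property. Its rank remains $\Omega(k^2n)$ after adding *all* valid inequalities with integer coefficients of absolute value at most $2^{kn/400}$.

Take $B=2$, $G=\lfloor k/3\rfloor$ and $m=\lfloor(n-2)/3\rfloor$. Then $m\ge800$ and $L\ge kn/20$.

Modulo 1, the contribution of a set in block $g$ to the value of a zero-one point is $0$ or $\pm i\xi_j$. Here $i\in\{1,2\}$, $j$ lies in the block, and the sign depends only on the set. So every zero-one point of $S$ satisfies $\pi z\equiv\ell a/2^L\pmod1$, where $\ell$ belongs to a list of at most $(2m+1)^{3G}$ integers that does not depend on $a$.

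For uniformly random $a$, the number $\ell a/2^L$ is uniformly distributed on a finite subgroup of $\mathbb R/\mathbb Z$. It therefore lies in $(0,\eta)$ with probability at most $\eta$. Put $\eta=\frac12(2m+1)^{-3G}$. For at least half of all $a$, no zero-one point of $S$ has $0<\pi z<\eta$. Choose such an $a$ that also has the property of Proposition 2.1.

Let $W=3G/\eta$, and replace (2.3) by

$$
\sum_j\lfloor W\pi(j)\rfloor\,z_j\le0.\tag{2.11}
$$

At a zero-one point of $S$ the rounding loses less than $3G=W\eta$, so the integer solutions are unchanged. The weights have absolute value at most $3GW\le2k^2n^k$.

By (2.10), no integer vector with $\kappa\le2^{L/20}$ separates $z(2^{-L/10})$. This applies to (2.11), for which

$$\kappa=W\le\big(6(2m+1)^3\big)^G\le2^{L/20}.$$

Now make the weights nonnegative by the substitution of [6]. It affects only the sets $Y_g$, preserves the bound on the weights, and leaves $\kappa$ unchanged for every inequality. Each added inequality thus has $\kappa\le2^{kn/400}\le2^{L/20}$. So $z(2^{-L/10})$ is not cut off, and Proposition 2.3 gives rank at least $GL/23000$.

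In this nonnegative system every unit vector is feasible, since it corresponds to a selection that either contains $y$ or contains no variable of positive value. Fix all but at most $r$ variables of each set at zero. By Cramer's rule and Hadamard's inequality, a facet of this subproblem, other than a nonnegativity constraint, has an integer form with right-hand side at most $k^{kr/2}$. Its coefficients lie between zero and the right-hand side.

Sequential lifting [7] keeps the right-hand side and produces integer coefficients in the same range. Hence, for $r\le n/(200\log k)$, all facets obtained in this way are among the inequalities added above. We make no claim about simultaneous lifting.

In particular, for large $n$ there is a problem with three special ordered sets of size $n$ and weights at most $18n^3$ that needs $\Omega(n)$ rounds of cuts even after every facet sequentially lifted from at most $n/320$ variables per set has been added. By Proposition 1.4, $O(n)$ rounds suffice with none of them.
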